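\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{A Short Proof of the Weak--Noise Modulation--Estimation Theorem for
Vector Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the transmission of a parameter $\bu\in[0,1]^d$ in $n$ uses of a
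power--limited Gaussian channel, where the estimation error is charged only
outside an outage event chosen by the designer. Merhav determined the best decay
exponent of this weak--noise error for weighted power costs, under a balance
condition on the weights and with no exponential decay required of the outage
probability. His converse scans the parameter space along diagonal lines and
packs tubes around their images. We replace it by two elementary estimates of
one integral: Jensen's inequality bounds it from below, and a change in the
order of integration bounds it from above. This converse treats all $d$ at once,
needs no regularity of the modulator, and quotes no coding theorem. It gives an
explicit bound for every $n$ and every allowed outage probability below one.
Achievability rests, as before, on quantization and Shannon's coding theorem.
\end{abstract}

\section{Introduction}

Suppose that a parameter $\bu\in[0,1]^d$ is to be conveyed across the additive
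white Gaussian noise channel
\begin{equation}
\label{channel}
\bY=f_n(\bu)+\bZ,
\end{equation}
where the signal $f_n(\bu)\in\reals^n$ has energy at most $nP$ and the entries of
$\bZ$ are independent $\mathcal{N}(0,\sigma^2)$ variables. The receiver forms an
estimate $g_n[\bY]$. Both $f_n$ and $g_n$ may be designed, and we ask how small
the estimation error can be made for large $n$.

Non--linear modulators make two kinds of error: small ones when the noise is
weak, and occasional gross ones, called anomalies or outages
\cite[Chap.\ 8]{WJ65}. K\"oken, G\"und\"uz and Tuncel \cite{KGT17} treated the
two separately, by limiting the probability of outage and measuring the error
conditionally on its absence. As Merhav \cite{M18} pointed out, the usual data
processing bound does not cover this conditional error. For a scalar parameter,
he derived a converse from the length of the curve traced by $f_n$.

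The vector case was taken up in \cite{M19}, whose main theorem is our subject. It
concerns the cost $\sum_ie^{-na_i}|\epsilon_i|^q$ of an error
$(\epsilon_1,\ldots,\epsilon_d)$, with an outage probability that may vanish
slowly or stay fixed. Under a balance condition on the $a_i$, it identifies the
best exponent of the conditional cost as $(qC+\sum_ia_i)/d$, where $C$ is the
channel capacity. Nearly all the work lies in the converse, which is written out
for $d=2$. A grid in the parameter space is ordered along diagonals, and a binary
testing bound is applied to consecutive points. Several convexity steps turn the
result into a bound in terms of the total length of the modulated diagonals.
Finally, that length is controlled by packing tubes around these curves. The
argument needs one hypothesis to ensure that the lengths exist and another to
ensure that the tubes are disjoint.

In this paper we prove the converse without looking at the geometry of the signal
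set. The idea is to feed the receiver with pure noise of variance $P+\sigma^2$.
The resulting estimate has nothing to do with $\bu$, so for most $\bu$ it is
rarely close to $\bu$. On the other hand, the likelihood ratio between a true
channel output and this noise is typically no larger than about $e^{nC}$, even
after conditioning on the absence of outage. A receiver that is accurate on true
outputs must therefore come close to \emph{each} $\bu$ with probability at least
about $e^{-nC}$ when it is fed with noise. Comparing the two statements gives the
converse. If closeness is measured by an exponential function of the cost, the
comparison takes one application of Jensen's inequality.

The ingredients are known. Comparison with a fixed output distribution, through
the mean and variance of a log--likelihood ratio, is the method of Wolfowitz's
strong converse \cite{W57} (see \cite{PPV10} for the Gaussian calculation). The
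exponential function of the cost is the one behind the Shannon lower bound
\cite{S59b}. The closest work in method is that of Kostina and Verd\'u
\cite[Theorem 1]{KV13}, who combine these two devices to bound the probability of
excess distortion. Conditioning on the event of success was used for strong
converses by Gu and Effros \cite{GE09} and by Tyagi and Watanabe \cite{TW20}. Our
Jensen step is the easy half of the Donsker--Varadhan formula; see \cite{EVG23}
for variational bounds on estimation risk. The closest work in subject, apart
from \cite{M18,M19}, is \cite{M12}. There, for unlimited bandwidth, the
probability of a large error in a scalar or vector parameter is bounded by
turning the estimator into a decoder for a grid and quoting channel coding
converses. Our contribution is the observation that the conditional cost can be
bounded directly, with no grid, no passage to excess--error probabilities and no
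quoted converse.

Section \ref{pfa} fixes the model. Section \ref{main} states the theorem and
comments on it, Section \ref{proof} proves it, and Section \ref{sof} concludes.

\section{Notation, Problem Formulation and Assumptions}
\label{pfa}

\subsection{Notation}

Vectors are set in bold face, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are
the Euclidean inner product and norm. We write $\Pr\{\cdot\}$ and $\bE\{\cdot\}$
for probability and expectation over the noise $\bZ$, and $\calI\{\calA\}$ for
the indicator of an event $\calA$. A superscript c marks a complement, and
$[t]_+=\max\{t,0\}$. The signal--to--noise ratio is $\gamma=P/\sigma^2>0$, and
the capacity is $C=\frac{1}{2}\ln(1+\gamma)$.

\subsection{Problem Formulation and Assumptions}

We use the model of \cite{M19}. Let $\delta_n\in[0,1)$ be the allowed outage
probability. A \emph{system} of length $n$ for the channel (\ref{channel})
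consists of a modulator $f_n:[0,1]^d\to\reals^n$, a Borel estimator
$g_n:\reals^n\to[0,1]^d$, and Borel outage sets $\calO_n(\bu)\subset\reals^n$,
such that
\begin{equation}
\label{constraints}
\|f_n(\bu)\|^2\le nP\quad\mbox{and}\quad
\Pr\{\bZ\in\calO_n(\bu)\}\le\delta_n\qquad\mbox{for all }\bu\in[0,1]^d.
\end{equation}
The channel outputs that arise from $\bu$ without outage form the set
$\calY_n^{\rm c}(\bu)=f_n(\bu)+\calO_n^{\rm c}(\bu)$. Given $q>0$ and real
numbers $a_1,\ldots,a_d$, the error cost function is
\begin{equation}
\rho(\epsilon_1,\ldots,\epsilon_d)=\sum_{i=1}^de^{-na_i}|\epsilon_i|^q,
\end{equation}
and the \emph{weak--noise cost} of the system is
\begin{equation}
D_n\dfn\sup_{\bu\in[0,1]^d}
\bE\left\{\rho(g_n[f_n(\bu)+\bZ]-\bu)\,\middle|\,
\bZ\in\calO_n^{\rm c}(\bu)\right\}.
\end{equation}
For a sequence $(F,G,\calO)$ of systems, one for each $n$, put
\begin{equation}
\calE(F,G,\calO)=\liminf_{n\to\infty}\left[-\frac{1}{n}\ln D_n\right].
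\end{equation}

\begin{definition}
\label{ach}
An exponent $E$ is \emph{achievable} if some sequence of systems has both of the
following properties.
\begin{enumerate}
\item[(a)] $\calE(F,G,\calO)\ge E$.
\item[(b)] For each $E'<E$ and all large $n$, the sets $\calY_n^{\rm c}(\bu)$ and
$\calY_n^{\rm c}(\bu')$ are disjoint for every pair $\bu,\bu'$ with
$\rho(\bu-\bu')\ge e^{-nE'}$.
\end{enumerate}
\end{definition}

In \cite{M19}, the last inequality is taken in the exponential scale. This makes
no difference, because $E'<E$ is arbitrary. The balance condition on the weights
is the following.
\begin{enumerate}
\item[A.1] $d\cdot\max_ia_i-\sum_{j=1}^da_j\le qC$.
\end{enumerate}
Three further hypotheses appear in \cite{M19}: that $q\ge1$, that the images of
curves under $f_n$ have well--defined lengths (A.2), and that the system meets
Definition \ref{ach} for some $E>0$ (A.3). They serve only the converse there,
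the direct part being proved with a piecewise constant modulator, as it is here.
We impose none of them.

\section{Main Result}
\label{main}

Define
\begin{equation}
E(\gamma)\dfn\frac{qC+\sum_{i=1}^da_i}{d},
\end{equation}
as well as
\begin{equation}
\kappa\dfn\int_{-\infty}^{\infty}e^{-|t|^q}\,{\rm d}t,\qquad
\beta_n\dfn1+\ln\frac{1}{1-\delta_n}+\sqrt{\frac{n\delta_n}{1-\delta_n}}.
\end{equation}

\begin{theorem}
\label{thm1}
In the setting of Section \ref{pfa}, the following hold.
\begin{enumerate}
\item[(i)] If A.1 holds and $\frac{1}{n}\ln\delta_n\to0$, then $E(\gamma)$ is
achievable.
\item[(ii)] For every $n$, every system of length $n$ satisfies
\begin{equation}
\label{bound}
D_n\ge\kappa^{-q}\exp\left\{-nE(\gamma)-\frac{q\beta_n}{d}\right\}.
\end{equation}
Hence, if $\limsup_n\delta_n<1$, every sequence of systems has
$\calE(F,G,\calO)\le E(\gamma)$.
\end{enumerate}
In particular, under A.1, the largest achievable exponent is $E(\gamma)$ whenever
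$\delta_n$ tends to zero sub--exponentially or is a constant in $(0,1)$.
\end{theorem}

This contains Theorem 1 of \cite{M19}. It also covers the reading in which the
designer may choose any sequence $\delta_n\to0$: part (ii) applies to all such
sequences, and part (i) applies to $\delta_n=1/(n+1)$. We make a few comments
before the proof.

\medskip\noindent
{\bf The achievability.}
The scheme is that of \cite{M19}, namely scalar quantization followed by a
channel code. We only let the rate tend to capacity with $n$, so that $E(\gamma)$
itself is attained, and take care of rounding and of equality in A.1.

\medskip\noindent
{\bf The converse.}
The proof never compares the signals of two different parameter values. All it
uses about the modulator is the energy of one signal at a time. This is why it
needs neither A.2 nor property (b), and why $f_n(\bu)$ and $\calO_n(\bu)$ need
not even depend measurably on $\bu$. The dimension enters only as the number of
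factors in a product of scalar integrals.

\medskip\noindent
{\bf The effect of outage.}
For $\delta_n=0$ we have $\beta_n=1$, and the right side of (\ref{bound}) is a
constant multiple of $e^{-nE(\gamma)}$, as in the data processing bound. Allowing
a fixed outage probability below one lowers the bound only by a factor
$e^{-O(\sqrt{n})}$.

\medskip\noindent
{\bf Unbalanced weights.}
With $\delta_n$ as in the last sentence of the theorem, the same proof gives the
largest achievable exponent when A.1 fails. It is the unique solution $E^*$ of
\begin{equation}
\sum_{i=1}^d[E^*-a_i]_+=qC.
\end{equation}
Indeed, Subsection \ref{direct} uses only the three properties (\ref{rates}),
which hold for $E=E^*$ and $R_i=[E^*-a_i]_+/q$. For the converse, let
$J=\{i:a_i<E^*\}$, and in (\ref{upper}) bound the integral over $u_i\in[0,1]$ by
$1$ for each $i\notin J$. This gives (\ref{bound}) with $|J|$ in place of $d$ and
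with $(qC+\sum_{i\in J}a_i)/|J|=E^*$ in place of $E(\gamma)$.

\section{Proof of Theorem \ref{thm1}}
\label{proof}

\subsection{Achievability}
\label{direct}

A \emph{$(K,\delta)$--code} consists of vectors $\bx_1,\ldots,\bx_K\in\reals^n$
and pairwise disjoint Borel sets $\calB_1,\ldots,\calB_K$, such that
$\|\bx_m\|^2\le nP$ and $\Pr\{\bx_m+\bZ\notin\calB_m\}\le\delta$ for each $m$.
Like \cite{M19}, we rely on the direct coding theorem for the Gaussian channel
(\cite{S59a}, \cite[Section 7.4]{G68}): \emph{for each $R\in(0,C)$ there is an
$\eta>0$ such that $(\lceil e^{nR}\rceil,e^{-n\eta})$--codes exist for all large
$n$.}

Let $K_n$ be the largest integer $K\le e^{nC}$ for which a $(K,\delta_n)$--code
exists ($K=1$ always qualifies), and write $K_n=e^{n\theta_nC}$ with
$\theta_n\in[0,1]$. Since $\frac{1}{n}\ln\delta_n\to0$, the coding theorem gives
$\theta_n\to1$. Put $E=E(\gamma)$ and $R_i=(E-a_i)/q$. Then
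\begin{equation}
\label{rates}
R_i\ge0,\qquad\sum_{i=1}^dR_i=C,\qquad a_i+qR_i\ge E,
\end{equation}
where the first property is A.1.

Partition the $i$--th side of the cube into
$M_i=\lfloor e^{n\theta_nR_i}\rfloor\ge\frac{1}{2}e^{n\theta_nR_i}$ equal
intervals. This produces at most $K_n$ boxes, so each box can be given its own
index $m$ in a $(K_n,\delta_n)$--code. For $\bu$ in box $m$, let
$f_n(\bu)=\bx_m$, and choose the outage set so that
$\calY_n^{\rm c}(\bu)=\calB_m$. Then (\ref{constraints}) holds. Let $g_n$ return
the center of box $m$ on $\calB_m$, and a fixed point elsewhere. Any two points
$\bu,\bu'$ in one box satisfy
\begin{equation}
\rho(\bu-\bu')\le\sum_{i=1}^de^{-na_i}M_i^{-q}
\le 2^qd\,e^{-n[E-q(1-\theta_n)C]}\dfn\Delta_n,
\end{equation}
and $-\frac{1}{n}\ln\Delta_n\to E$. Without outage, the estimate lies in the box
of $\bu$, so $D_n\le\Delta_n$. This is property (a). If $E'<E$, then
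$\Delta_n<e^{-nE'}$ for large $n$. Two points with
$\rho(\bu-\bu')\ge e^{-nE'}$ then lie in different boxes, whose sets $\calB_m$
are disjoint. This is property (b), and part (i) is proved.

\subsection{Converse}

Fix a system of length $n$ and a number $D>D_n$. Let $p$ be the density of $\bZ$,
let $r$ be the density of $n$ independent $\mathcal{N}(0,P+\sigma^2)$ variables,
and define
\begin{equation}
\Phi(\bu)\dfn\int_{\reals^n}r(\by)\,e^{-\rho(g_n[\by]-\bu)/D}\,{\rm d}\by.
\end{equation}
We bound the average of $\Phi$ from above, and each of its values from below.

For the upper bound, integrate over $\bu$ first, with $\by$ fixed. The integrand
is a product over the coordinates. Extending the range of each $u_i$ to the whole
line removes the dependence on $g_n[\by]$, and $r$ integrates to one. Hence
\begin{equation}
\label{upper}
\int_{[0,1]^d}\Phi(\bu)\,{\rm d}\bu
\le\prod_{i=1}^d\int_{-\infty}^\infty
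\exp\left\{-\frac{|t|^q}{De^{na_i}}\right\}{\rm d}t
=\prod_{i=1}^d\kappa\,(De^{na_i})^{1/q}.
\end{equation}

For the lower bound, fix $\bu$ and write $\bx=f_n(\bu)$. Dividing the two
Gaussian densities gives
\begin{equation}
\label{ratio}
\frac{r(\bx+\bZ)}{p(\bZ)}=e^{-nC-S},\qquad
S\dfn\frac{\|\bx\|^2+2\langle\bx,\bZ\rangle-\gamma\|\bZ\|^2}{2(P+\sigma^2)}.
\end{equation}
The variables $\langle\bx,\bZ\rangle$ and $\|\bZ\|^2$ are uncorrelated, since one
is odd in $\bZ$ and the other is even. The power constraint therefore yields
\begin{equation}
\bE\{S\}=\frac{\|\bx\|^2-nP}{2(P+\sigma^2)}\le0,\qquad
\Var\{S\}=\frac{4\sigma^2\|\bx\|^2+2nP^2}{4(P+\sigma^2)^2}\le n.
\end{equation}
Let $\calA=\{\bZ\in\calO_n^{\rm c}(\bu)\}$ and
$\alpha=\Pr\{\calA\}\ge1-\delta_n$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{shift}
\bE\{S|\calA\}=\bE\{S\}+\frac{\Cov(S,\calI\{\calA\})}{\alpha}
\le\frac{\sqrt{n\alpha(1-\alpha)}}{\alpha}
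\le\sqrt{\frac{n\delta_n}{1-\delta_n}}.
\end{equation}
With $L=\rho(g_n[\bx+\bZ]-\bu)$ denoting the cost incurred, we obtain
\begin{align}
\Phi(\bu)
&\stackrel{\rm(a)}{=}e^{-nC}\,\bE\left\{e^{-S-L/D}\right\}\nonumber\\
&\stackrel{\rm(b)}{\ge}e^{-nC}\,\alpha\,
\exp\left\{-\bE\{S|\calA\}-\frac{\bE\{L|\calA\}}{D}\right\}\nonumber\\
&\stackrel{\rm(c)}{\ge}e^{-nC-\beta_n}.
\label{lower}
\end{align}
The reasons for the three steps are these:
\begin{enumerate}
\item[(a)] substitute $\by=\bx+\boldsymbol{z}$ in the definition of $\Phi$, and
use (\ref{ratio});
\item[(b)] keep only the contribution of $\calA$, and apply Jensen's inequality
to the conditional expectation given $\calA$;
\item[(c)] use $\alpha\ge1-\delta_n$, the bound (\ref{shift}), and
$\bE\{L|\calA\}\le D_n<D$.
\end{enumerate}

Since (\ref{lower}) holds at every point of the unit cube, (\ref{upper}) gives
\begin{equation}
e^{-nC-\beta_n}\le\kappa^dD^{d/q}\exp\left\{\frac{n}{q}\sum_{i=1}^da_i\right\}.
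\end{equation}
Solving for $D$ and letting $D\downarrow D_n$ proves (\ref{bound}). If
$\limsup_n\delta_n<1$, then $\beta_n=O(\sqrt{n})$, and so
$\calE(F,G,\calO)\le E(\gamma)$. This proves part (ii), and with it the theorem.
\hfill$\Box$

\section{Summary and Outlook}
\label{sof}

We have reproved the weak--noise theorem of \cite{M19}, with a converse that
consists of the two estimates (\ref{upper}) and (\ref{lower}). The form of the
cost function matters only in the first of them. The channel and the outage event
matter only in the second, through two moments of a log--likelihood ratio. The
resulting bound holds for every block length and every modulator that meets the
power constraint.

When the outage probability must decay like $e^{-\lambda n}$ with $\lambda>0$, as
in \cite{M18}, the bound (\ref{bound}) remains valid, but its exponent does not
depend on $\lambda$, and we make no claim that it is tight. It would be
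interesting to know whether a similarly short argument can capture the
trade--off in that regime.

\end{document}
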